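\documentclass[aps,twocolumn,nofootinbib,floatfix]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{Limits of exact run time statistics in priority queues of Barab\'asi type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weight of every selection path of the Barab\'asi model is known exactly
for $L=2$ tasks. We determine how far this result extends for the rule that
executes the $k$th most urgent of $L$ tasks with a fixed rational probability
$p$, and a random task otherwise. The weight of a path of $T$ steps can be
computed exactly in time $(L+T)^{O(\kappa)}$, where $\kappa=\min(k,L+1-k)$.
For Barab\'asi's rule $k=1$ this is polynomial in both $L$ and $T$. For every
$0<p<1$ the order of the exponent is optimal in the worst case, assuming the
exponential time hypothesis. For the median rule and $0<p<1$ it is NP-hard even
to approximate the weight within a factor $\exp(T^{1/11})$, or the probability
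of the next selection within $p/13$.
\end{abstract}
\maketitle

Priority queues are among the simplest models that reproduce the broad waiting
time distributions of human activity \cite{Barabasi}. Their priorities are a
form of quenched disorder, as in invasion percolation (IP) \cite{WW} and in the
Bak-Sneppen model \cite{BS}. An observer sees only which task is executed, and
each choice changes what can be inferred about the tasks still waiting. The
observed dynamics therefore has a long memory, and its basic quantity is the
probability of a whole sequence of choices. Gabrielli and Caldarelli \cite{GC}
obtained this probability exactly for the Barab\'asi model with two tasks, and
pointed out how difficult the same problem is for general dynamics in quenched
disorder. In this paper we locate that difficulty. We show that lists of any
length can be treated exactly and efficiently, and that the cost is governed by
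the distance of the selected rank from the ends of the list.

We consider $L$ tasks with independent priorities drawn from a continuous
distribution. At each step, with probability $p$ the task with the $k$th highest
priority is executed, and otherwise a uniformly chosen one. A fresh task then
enters. The Barab\'asi model is the case $k=1$. Only ranks matter, so we take
the priorities uniform on $[0,1]$. The reflection $x\to1-x$ exchanges $k$ with
$L+1-k$, and we put $\kappa=\min(k,L+1-k)$. At each step the list consists of
one new task and $L-1$ old tasks, the latter kept in numbered slots. We write
the letter $N$ if the new task is executed, and the letter $u$ if the task in
slot $u$ is executed and the new one takes its place. A selection path is a word
$w$ of $T$ such letters. Its weight, i.e.\ its probability, is
\begin{equation}
W(w)=\int dx\prod_{t=1}^{T}\big[\epsilon+p\,
\mathbf 1(e_t\mbox{ has rank }k\mbox{ at step }t)\big],
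\label{W}
\end{equation}
where $\epsilon=(1-p)/L$, $e_t$ is the task executed at step $t$, and the
integral runs over all the priorities. The probability that the next letter is
$u$ is $\mu_u(w)=W(wu)/W(w)$.

For $k=1$ the stationary state was found by V\'azquez \cite{Vazquez} for $L=2$
and by Anteneodo \cite{Anteneodo} for general $L$. Other protocols with $L=2$
are studied in \cite{KSV}. The path weights in \cite{GC} come from Run Time
Statistics (RTS) \cite{Marsili}, which updates one conditional density for each
waiting task. This is exact when there is a single old task. With more tasks
the priorities become correlated: for $L=3$ and $p=1$, the joint density of the
old tasks after one letter $N$ is proportional to $1-\max(x,y)$. The product
form used in the applications of RTS to IP and to the Bak-Sneppen model
\cite{Cafiero,Felici} is thus an approximation. To our knowledge, neither an
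efficient exact method nor a lower bound was available for Eq.~(\ref{W}) with
general $L$.

Here we prove the following four statements. In all of them $p$ is a fixed
rational number, and running times are measured in terms of $L+T$, in the worst
case over paths.

(i) {\em For $0\le p\le1$, $W$ can be computed exactly in time
$(L+T)^{O(\kappa)}$.}

(ii) {\em Let $0<p<1$. Let $k=k(L)$ be computable in time polynomial in $L$, with
$\kappa\ge L^{\alpha}$ for some $\alpha>0$ and all large $L$, as for the median
rule $k=\lceil L/2\rceil$. Then it is NP-hard, under Turing reductions, to
approximate $W$ within a factor $\exp(T^{1/11})$, and also to approximate
$\mu_u$ within an additive error $p/13$.}

(iii) {\em Let $0<p<1$, let $k$ be part of the input, and assume the exponential
time hypothesis (ETH). Then no algorithm approximates $W$ within a factor
$\exp(T^{1/11})$ in time $f(\kappa)(L+T)^{o(\kappa)}$, for any computable $f$.}

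(iv) {\em Let $0<p<1$ and assume ETH. Let $k(L)$ be computable in time polynomial
in $L$, with $\kappa(L)$ nondecreasing. Then $W$ is computable in polynomial
time if and only if $\kappa(L)$ is bounded.}

ETH states that 3-satisfiability needs time exponential in the number of
variables \cite{IP}. We use two known results. Finding a maximum cut of a graph
is NP-hard \cite{GJS}. Under ETH, one cannot decide in time $f(h)V^{o(h)}$, with
$f$ computable, whether a graph on $V$ vertices has an independent set of size
$h$ \cite{CHKX}.

The closest earlier lower bounds concern the probability that independent
uniform variables obey a prescribed partial order. This is \#P-hard to compute
exactly \cite{BW,DP}; see \cite{ASS} for recent related reductions based on
amplified gadgets. However, that probability can be approximated to any fixed
relative accuracy in randomized polynomial time \cite{KK}, so (ii) requires a
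different mechanism. We obtain it by storing an antiferromagnetic Ising model
in the memory of the queue. The passages from Ising weights to maximum cuts
\cite{JS}, and from conditional probabilities to a search procedure \cite{DL},
are standard. The recursion behind (i) uses the splitting at a minimum that
defines Cartesian trees \cite{Vuillemin} and the avalanche hierarchy of extremal
dynamics \cite{PMB}.

Let us first see why the lower bounds need $0<p<1$. For $p=0$ every path has
weight $L^{-T}$. For $p=1$, fix the path and one of the $(L-1)!$ final orders of
the old tasks. Undoing the steps, with each executed task put back at rank $k$,
determines the order of every earlier list. By induction, all executed tasks lie
between the $k-1$ highest and the $L-k$ lowest old tasks. Hence a task that is
new after $t$ steps has $t+1$ possible positions among its predecessors if it is
executed at once, and one position otherwise. Dividing the resulting count by
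$(L-1+T)!$ gives
\begin{equation}
\mu_N=\frac{t+1}{t+L},\qquad \mu_u=\frac1{t+L}
\label{ext}
\end{equation}
after any path of $t$ steps. For $L=2$ this is the extremal solution of
\cite{GC}. At both ends of the range of $p$, therefore, the path statistics is
elementary and does not depend on $k$.

We now prove (i), starting with $k=1$. The path fixes the lifetime of each task,
which is the interval of steps at which it is present. For $0\le l<r\le T+1$,
let $J_{lr}$ be the set of tasks whose lifetime lies in the open interval
$(l,r)$, and define
\begin{equation}
F_{lr}(\xi)=\int\prod_{i\in J_{lr}}dx_i\prod_{l<t<r}(\epsilon+p\chi_t).
\label{F}
\end{equation}
Here $\chi_t$ is the indicator that $e_t\in J_{lr}$, that $x_{e_t}>\xi$, and that
no task of $J_{lr}$ present at step $t$ lies above $e_t$. Then
$W=F_{0,T+1}(0)$.

Expand the product, and call a step marked if it contributes $p\chi_t$. If there
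are marked steps, let $t$ be the one with the smallest value $\xi'=x_{e_t}$. The
other tasks of $J_{lr}$ present at $t$, say $c(l,t,r)$ in number, lie below
$\xi'$. They can neither be executed at a marked step nor obstruct one, so each
integrates to $\xi'$. All remaining tasks belong to $J_{lt}$ or to $J_{tr}$, and
the two sides decouple:
\begin{equation}
\begin{split}
F_{lr}(\xi)={}&\epsilon^{\,r-l-1}\\
&+p\sum_{t}\int_\xi^1d\xi'\,\xi'^{\,c(l,t,r)}F_{lt}(\xi')F_{tr}(\xi').
\end{split}
\label{rec}
\end{equation}
The sum is over the $t\in(l,r)$ with $e_t\in J_{lr}$. Each $F_{lr}$ is a
polynomial of degree at most $L+T$, so $O(T^3)$ products and integrations of
polynomials give $W$.

The argument uses only that lifetimes are intervals. It remains valid if
$\epsilon$ depends on the step, with $\epsilon^{\,r-l-1}$ replaced by the
corresponding product, and if tasks enter in groups or leave unexecuted.
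Equation~(\ref{rec}) thus also gives the exact weight of any history of IP or of
the Bak-Sneppen model on any graph, in time polynomial in the number of random
variables that the history involves.

For general $k$ we may suppose $k=\kappa$. Now $k-1$ tasks lie above the
splitting value and must be remembered. Call a set $C$ of tasks a border of
$(l,r)$ if each member is present at step $l$ or at step $r$, and at most $k-1$
are present at each of the two. For fixed priorities $x_i>\xi$, $i\in C$, define
$F^C_{lr}(\xi)$ by Eq.~(\ref{F}), where $\chi_t$ now requires that
$e_t\in J_{lr}\cup C$, that $x_{e_t}>\xi$, and that exactly $k-1$ tasks of
$J_{lr}\cup C$ present at $t$ lie above $e_t$. Then
$W=F^{\emptyset}_{0,T+1}(0)$.

Split as before at the marked step $t$ with the smallest $\xi'=x_{e_t}$, and let
$A$ be the set of those $k-1$ tasks. Put $C'=A\cup\{i\in C:x_i>\xi'\}$. Let $C_1$
consist of the members of $C'$ present at $l$ or $t$, and $C_2$ of those present
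at $t$ or $r$. These are borders, because the members of $C'$ present at $t$ form
$A$, and those present at $l$ or $r$ belong to $C$. Since lifetimes are
intervals, a task of $J_{lr}\cup C$ that lies above $\xi'$ and is present at a
step of $(l,t)$ belongs to $J_{lt}\cup C_1$. The same holds on the right, so
\begin{equation}
F^C_{lr}(\xi)=\epsilon^{\,r-l-1}
+p\sum_{t,A}\int\xi'^{\,c}F^{C_1}_{lt}(\xi')F^{C_2}_{tr}(\xi').
\label{reck}
\end{equation}
The sum is over the $t\in(l,r)$ with $e_t\in J_{lr}\cup C$, and over the sets $A$
of $k-1$ other tasks of $J_{lr}\cup C$ present at $t$. The integral is over the
priorities of $(A\cup\{e_t\})\setminus C$. It is restricted to the region where
$\xi'>\xi$, the tasks of $A$ lie above $\xi'$, and the remaining tasks of $C$
present at $t$ lie below $\xi'$. The exponent $c$ counts the tasks of $J_{lr}$
present at $t$ and outside $A\cup\{e_t\}$.

There are $(L+T)^{O(k)}$ functions and terms. Each integrand involves at most
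$3k$ variables, and is a polynomial of degree at most $L+T$ on each of their
orderings. Each piece of $F^C_{lr}$ is a combination, with the step weights as
coefficients, of volumes of products of simplices of total dimension at most
$L+T$. Its coefficients thus have polynomially many bits. This proves (i).

We turn to the lower bounds. Fix $0<p<1$; implied constants may depend on $p$.
Put $h=k-1$, assume $1\le h\le L-2$, and define
\[
\beta=\frac{\epsilon}{p+\epsilon},\qquad\theta=1-\beta,\qquad
\widehat W=\frac{W}{(p+\epsilon)^T}.
\]
Note that $\beta$ is of order $1/L$. We take $L$ large, so that in particular
$\beta\le1/4$. Call a step regular if the executed task has rank $k$. In
$\widehat W$ a regular step has weight $1$ and an irregular one has weight
$\beta$.

Between steps, we color the slots of the $h$ highest old tasks {\em high} and
the others {\em low}. Let $g$ be the gap between the lowest high priority and
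the highest low one. A letter $N$ is regular exactly when the new task falls in
this gap. Integrating over that task gives the factor $1-\theta(1-g)$. A long run
of letters $N$ is therefore evidence that the high tasks are close to $1$ and
the low ones close to $0$, but it does not say which slots are high. These
hidden colors will be our spins.

Let $G$ be a loopless multigraph on the $L-1$ slots, with $m\ge1$ edges. Put
\begin{gather*}
s=L+m,\qquad R=s^2,\\
\Lambda=\lceil100Rm\beta^{-3}\rceil,\qquad M=(16Rm)^2,
\end{gather*}
and consider the path
\begin{equation}
w_G=N^M\prod_{uv\in G}
\big(uN^{\Lambda M}\,vN^{M}\,uN^{M}\,vN^{\Lambda^2M}\big)^R .
\label{word}
\end{equation}
It has one block of $R$ periods for each edge, and length $T=O(s^{21})$. Its
$4Rm$ slot letters separate $4Rm+1$ runs of letters $N$. Run $j$ has length
$\lambda_jM$, with $\lambda_j\in\{1,\Lambda,\Lambda^2\}$, and gap $g_j$. Thus
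\begin{equation}
\widehat W(w_G)=\int dx\;\beta^{\,n(x)}
\prod_j\big[1-\theta(1-g_j)\big]^{\lambda_jM},
\label{Wh}
\end{equation}
where $n(x)$ counts the irregular slot letters and the integral is over the
tasks that ever occupy a slot.

Suppose that the set of high slots differs between two consecutive runs. Its
size is fixed, so at least two slots change color, and one of them has kept its
task. The priority of this task is at least the gap of one run and at most one
minus the gap of the other. One of the two gaps is then at most $1/2$. All such
configurations together contribute at most $(1-\theta/2)^M\le e^{-M/4}$ to
Eq.~(\ref{Wh}).

The rest of the integral is $\sum_H\widehat W_H$, where $\widehat W_H$ comes from
the configurations in which the set of high slots is always $H$, with $|H|=h$.
Call an edge cut if its ends have different colors, and let $E(H)$ be the number
of uncut edges. The central estimate is
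\begin{equation}
Q\,U\zeta^{E(H)}\le\widehat W_H\le2\,U\zeta^{E(H)},
\label{ising}
\end{equation}
where $Q=e^{-O(s\log s)}$ does not depend on $H$ and, with $K=m(4R-2)$,
\[
\zeta=\frac{(2\beta)^R}{2}\le2^{-R},\qquad
U=\frac1{(\theta M)^{K}}
\left[\frac{\beta^{2R-2}}{(2\Lambda)^{R}\Lambda^{4R-4}}\right]^m .
\]

To prove it, fix $H$ and set $y=\theta M(1-x)$ for the tasks in high slots and
$y=\theta Mx$ for the others. A slot letter is regular exactly when the executed
task has a larger $y$ than its successor and than every other old task of its
color. The number $z_j=\theta M(1-g_j)$ is the largest high $y$ plus the largest
low $y$ during run $j$. Let $\Phi=\sum_j\lambda_jz_j$. The product in
Eq.~(\ref{Wh}) is $P=\prod_j(1-z_j/M)^{\lambda_jM}$, and
\begin{equation}
\begin{split}
&P\le e^{-\Phi},\\
&P\ge(1-\Phi/M)^M\ge e^{-\Phi-1}\quad\mbox{if }\Phi\le\sqrt M.
\end{split}
\label{P}
\end{equation}

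Call a task inner if it enters a slot and leaves it within one block, and outer
otherwise. There are $K$ inner and $L-1+2m$ outer tasks. In a given block, let
$a_i,b_i,c_i,d_i$ be the values of $y$ of the four tasks that enter the slots
$u,v,u,v$ in period $i$. The first two tasks to leave and the last two to enter
are outer. In the formulas below we set $c_0=d_0=c_R=d_R=0$ in their place. The
four slot letters of period $i$ act as follows:
\[
\begin{array}{c|cccc}
\mbox{letter}&u&v&u&v\\ \hline
\mbox{executed task}&c_{i-1}&d_{i-1}&a_i&b_i\\
\mbox{its successor}&a_i&b_i&c_i&d_i\\
\mbox{task in the other slot}&d_{i-1}&a_i&b_i&c_i\\
\lambda\mbox{ of the next run}&\Lambda&1&1&\Lambda^2
\end{array}
\]
The runs are chosen so that typically $c,d\ll a\ll b$. The third letter is then
regular exactly when the edge is cut, and this produces the interaction.

Write $c*d=c+d$ in the block of a cut edge and $c*d=\max(c,d)$ otherwise. The
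table gives
\begin{equation}
\Phi\ge\Psi:=\sum_{\rm blocks}\sum_{i=1}^R
\big[\Lambda a_i+2b_i+\Lambda^2(c_i*d_i)\big].
\label{Psi}
\end{equation}
When $e^{-\Psi}$ is integrated over $[0,\infty)^K$, each block contributes
$(2\Lambda)^{-R}\Lambda^{-4R+4}$, times $2^{R-1}$ if its edge is uncut. Let $\nu$
be the probability measure proportional to $e^{-\Psi}$. Under $\nu$ the variables
$a_i$, the variables $b_i$ and the pairs $(c_i,d_i)$ are all independent. The
$a_i$ and $b_i$ are exponential with rates $\Lambda$ and $2$. The means of $c_i$
and $d_i$ are at most $2\Lambda^{-2}$, and the mean of $\Psi$ is $K$. Hence each
of the events
\begin{gather*}
{\cal A}_i=\{\max(c_{i-1},d_{i-1})<a_i<b_i\},\\
{\cal B}_i=\{\max(c_i,d_i)<a_i<b_i\}
\end{gather*}
fails with probability at most $4/\Lambda+2/\Lambda=6/\Lambda$.

On ${\cal A}_i$ the first two slot letters of period $i$ are irregular if
$i\ge2$, and the third is irregular if the edge is uncut. This accounts for
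$2R-2$ irregular letters in each block, and $R$ more for an uncut edge. A failure
of ${\cal A}_i$ raises the resulting bound by a factor of at most $\beta^{-3}$.
The events ${\cal A}_i$ of all periods and blocks are independent under $\nu$.
We now use Eqs.~(\ref{P}) and (\ref{Psi}), integrate the outer priorities over
$[0,1]$, and include the Jacobian $(\theta M)^{-K}$. This gives the upper bound
\[
\widehat W_H\le U\zeta^{E(H)}\big(1+6\beta^{-3}/\Lambda\big)^{Rm}
\le2\,U\zeta^{E(H)}.
\]

For the lower bound, consider the set on which all the ${\cal B}_i$ hold,
$\Psi\le4K$, and
\[
D:=\sum_{\rm blocks}\sum_i(\Lambda d_{i-1}+a_i+c_i)\le1.
\]
The mean of $D$ is at most $5Rm/\Lambda$. By Markov's inequality this set has
$\nu$-measure at least $1-0.06-0.25-0.05>1/2$. Put
$\delta=[(4Rm+1)\Lambda^2]^{-1}$. For each point of the set, give the inner tasks
its coordinates increased by $\delta$, and give the outer tasks arbitrary values
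$y\in[0,\delta]$. Compared with the unshifted point with outer values zero, each
$z_j$ grows by at most $2\delta$. With $\Psi$ and $D$ evaluated before the shift,
the table gives
\[
\Phi\le\Psi+D+2\le\Psi+3\le4K+3\le\sqrt M .
\]
Every $y$ is then at most $\sqrt M<\theta M/2$, so the set of high slots is
indeed always $H$. Moreover $P\ge e^{-\Psi-4}$ by Eq.~(\ref{P}). In every period
the fourth slot letter is regular, and so is the third if the edge is cut. This
leaves at most two more irregular letters per block than were counted above.
Integration gives the lower bound in Eq.~(\ref{ising}), with
\[
Q=\tfrac12e^{-4}\beta^{2m}(\delta/M)^{L-1+2m}=e^{-O(s\log s)}.
\]

We can now draw the consequences of Eq.~(\ref{ising}). Let $E_*$ be the minimum
of $E(H)$ over $|H|=h$. We have $QU\zeta^m\ge e^{-O(Rm\log s)}$, whereas
$M/4=64R^2m^2$. For large $s$, therefore,
\begin{equation}
e^{-M/4}\le2^{-R}\,QU\zeta^m ,
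\label{small}
\end{equation}
and changes of color are negligible. There are fewer than $2^L$ sets $H$, so
\begin{equation}
\log\widehat W(w_G)=\log U+E_*\log\zeta+O(s\log s).
\label{ground}
\end{equation}
The rational numbers $U$ and $\zeta$ are computable in polynomial time. Also
$|\log\zeta|\ge s^2\log2$, while $T^{1/11}=o(s^2)$. An approximation of $W(w_G)$
within a factor $\exp(T^{1/11})$ thus determines $E_*$ exactly.

Take any graph on $V$ vertices. Under the assumptions of (ii) we can choose $L$
large, but polynomial in $V$, so that $h$ and $L-1-h$ are both at least $2V$. Let
$G$ be this graph completed with isolated slots. Every partition of its vertices
extends to a set $H$ of size $h$, so $m-E_*$ is the size of its maximum cut. This
proves the first half of (ii).

For the second half we let the queue report two of its spins. Given the path
$w_G$, call the configuration good if the set of high slots was always some $H$
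with $E(H)=E_*$, and the last gap is at least $1-\beta^3$. Configurations with a
smaller last gap contribute at most $(1-\theta\beta^3)^{\Lambda^2M}\le e^{-M/4}$
to Eq.~(\ref{Wh}). By Eqs.~(\ref{ising}) and (\ref{small}), the conditional
probability of not being good is at most
$2^{L+1}\zeta/Q+2^{1-R}=o(\beta^3)$. Fix two distinct slots $u,v$. Let $\pi$ be
the probability that they have different colors, given $w_G$ and a good
configuration.

Continue a good configuration with the letters $uNvu$. Except with probability
$O(\beta^3)$, the four new priorities lie in $(\beta^3,1-\beta^3)$, and hence
between the high and the low tasks left by $w_G$. The first $u$ and the $v$ are
then irregular. Let $a$ be the distance of the new task in slot $u$ from $1$ if
$u$ was high, and from $0$ if it was low. Up to errors $O(\beta^3)$, the letter
$N$ is regular with probability $1-a$. At the last step three new tasks are in
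the list. If $u$ and $v$ had different colors, rank $k$ belongs to the median of
the three, so the last letter is regular with probability $2a(1-a)$. If both
were high it belongs to the lowest of the three, and if both were low to the
highest. The probability is then $a^2$. Since
\[
\int_0^1\!2a(1-a)^2da=\frac16,\qquad\int_0^1\!a^2(1-a)\,da=\frac1{12},
\]
the continuation $uNvu$ multiplies $\widehat W$ by
$\beta^2[(1+\pi)/12+O(\beta)]$. The continuation $uNv$ multiplies it by
$\beta^2[1/2+O(\beta)]$. Hence
\begin{equation}
\mu_u(w_G\,uNv)=\frac p6\,(1+\pi)+O(1/L).
\label{read}
\end{equation}

Suppose that this probability is known within $p/13<p/12$, with $L$ large. If the
estimate is at least $p/4$ then $\pi>0$, so some maximum cut separates $u$ from
$v$, and we add an edge $uv$. Otherwise $\pi<1$, so some maximum cut keeps them
together, and we add a new vertex joined to both. In either case the maximum cuts
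of the new graph, restricted to the old vertices, are exactly the old maximum
cuts that agree with our conclusion. Keeping $u$ fixed and letting $v$ run over
the other original vertices, we find a maximum cut in $V-1$ rounds, using fewer
than $2V$ vertices. This completes the proof of (ii).

For (iii), let $G_0$ be a graph with $V$ vertices and maximum degree $\Delta$,
and let $1\le h\le V$. Take two copies of $G_0$ and join every vertex of one to
every vertex of the other. Add $\Delta-\deg(i)$ further edges between the two
copies of each vertex $i$. The result is regular of degree $d=V+\Delta$, and each
of its independent sets lies in a single copy. Let $G$ be this multigraph, with
isolated slots added if $V$ is small. A set of $h$ slots cuts at most $dh$ edges,
with equality exactly when it is independent and contains no isolated slot. Thus
$G_0$ has an independent set of size $h$ if and only if $E_*=m-dh$. Here
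$\kappa=k=h+1$, and $L+T$ is bounded by a fixed polynomial in $V$. By
Eq.~(\ref{ground}), an algorithm as in (iii) would contradict \cite{CHKX}.

In (iv), the bounded case follows from (i). Suppose that $\kappa(L)$ is unbounded
and that $W$ is computable in polynomial time. By reflection we may take
$k=\kappa$. To decide whether $G_0$ has an independent set of size $h_0$, first
translate the question into one on the maximum cut of a graph with $V'=V^{O(1)}$
vertices \cite{GJS}. Choose the least $L>2V+2V'$ that is large enough for
Eq.~(\ref{ground}) and has $h=\kappa(L)-1\ge h_0$. Then $L\le V^{O(1)}+f(h_0)$ for
a computable $f$. If $h\ge V'$, then also $L-1-h\ge V'$, and we obtain that
maximum cut as in (ii). If $h<V'$, we use the multigraph of the previous
paragraph, together with $h-h_0$ disjoint pairs of slots, each joined by $d$
parallel edges. The remaining slots stay isolated. Then $E_*=m-dh$ exactly when
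the answer is yes. In both cases the running time is a computable function of
$h_0$ times $V^{O(1)}$, again contradicting \cite{CHKX}.

In summary, the exact path statistics found in \cite{GC} for two tasks extends,
at polynomial cost, to the Barab\'asi model with any list length and to IP on any
graph. It also extends to rules that select at a bounded distance $\kappa$ from
an end of the list. For $0<p<1$ and under ETH, the exponent of the cost cannot be
$o(\kappa)$. For the median rule, even a rough prediction of the next step is
NP-hard, because the conditional law of the priorities can encode an arbitrary
antiferromagnet. These are worst-case bounds, and the paths (\ref{word}) are very
improbable. Whether typical paths of the median rule can be predicted efficiently
remains open.

\end{document}
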